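# CERTIFYING FREQUENCY-RANKED SHORTLISTS WITH LITTLE OR NO HELD-OUT DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortlist rule learned under a hard budget is usually certified on $m$ independent examples, which determine its failure probability to within $m^{-1/2}$. We ask how much better one can do by reusing the $n$ training examples. We settle this for the rule that, at each of $D$ inputs, returns the $T$ labels seen most often in training, with ties broken at random. Over all distributions and finite label sets, the minimax absolute error for estimating the failure probability of the deployed rule is, up to absolute constants,

$$(n+m)^{-1/2}\,\max\bigl\{1,\ \min\{\log (DT),\ \log n,\ n/T,\ n/m\}\bigr\}^{1/4}.$$

Thus, for this rule, the holdout rate is optimal only when $m$ is at least of order $n$. With no certification set, one loses at most a factor of order $(\log n)^{1/4}$ against the parametric rate, and in the worst case no estimator avoids this loss.

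## 1 Introduction

A hard deployment budget allows at most $T$ candidates for each input. Since the budget comes first, the failure probability of the learned rule has to be measured afterwards. Budget-First Conformal Robustness Control (BCRC; Anonymous, 2027) offers two ways to do this. Its Theorem 3.1 uses the training data and pays a uniform deviation term. Its Proposition 4.1 uses $m$ fresh examples and pays order $m^{-1/2}$.

We determine how far these guarantees can be improved for the basic budget-first rule, which ranks labels by their training frequency at each of $D$ inputs. With $2T$ or more labels there are at least $2^{DT}$ feasible rules, so the uniform deviation term is at least of order $\sqrt{DT/n}$. We show that the optimal accuracy has order

$$\varepsilon^\star=\frac{\Lambda^{1/4}}{\sqrt{n+m}},\qquad \Lambda=\max\Bigl\{1,\ \min\Bigl\{\log(DT),\ \log n,\ \frac nT,\ \frac nm\Bigr\}\Bigr\}, \tag{1}$$

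where $n/0=\infty$. Writing $\Lambda_0$ for the value of $\Lambda$ at $m=0$, there are three regimes.

| Certification set | Order of the minimax error |
|---|---|
| $m\le n/\Lambda_0$ | $\Lambda_0^{1/4}n^{-1/2}$ |
| $n/\Lambda_0\le m\le n$ | $(nm)^{-1/4}$ |
| $m\ge n$ | $m^{-1/2}$ |

The difficulty comes from the hard budget. Each label competes against a threshold set by the other labels, so the selection events are dependent. A small bias at each input also accumulates over inputs. Our upper bound rests on a variance inequality for sums evaluated at these thresholds. Our lower bound uses the noise sensitivity of Top-$T$ selection to construct two priors that produce nearly the same data but different deployed risks.

## 2 Related Work

**Error estimation from training data.** For $T=1$ and two labels, our rule is the histogram classifier. Devroye et al. (1996, Chapters 23–24) give error bounds of order $\sqrt{D/n}$ for resubstitution and $n^{-1/4}$ for leave-one-out. With random tie-breaking, (1) gives $O((\log n)^{1/4}n^{-1/2})$ for every $D$. Kearns & Ron (1999) and Blum et al. (1999) analyze cross-validation for more general learners. Nachum et al. (2025) prove mean squared error lower bounds of order $\sqrt k/n$ for $k$-fold cross-validation, which has the same form as our middle regime. Our lower bound applies to every estimator.

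**Mass of data-dependent sets.** For $T\ge n$ our problem is essentially that of the missing mass (Good, 1953), whose minimax error has order $n^{-1/2}$ (Rajaraman et al., 2017). Drukh & Mansour (2005) and Yi (2026) study the mass of the symbols seen exactly $k$ times. Zhang (2005) studies additive functions of observed and latent variables. In these problems an item's inclusion depends on its own observation alone. Feldman et al. (2026) treat general data-dependent events, including heavy hitters, with leave-one-out methods. We know of no earlier matching bounds for the Top-$T$ rule.

**Sources of the techniques.** Conditioning on the threshold set by the other items comes from priority sampling (Duffield et al., 2007; Cohen & Kaplan, 2008). There the covariances vanish, whereas ours must be bounded. Sinc kernels and the factor $(\log n)^{1/4}$ are familiar from estimating normal mixture densities (Kim, 2014). Perturbing a conjugate prior along orthogonal polynomials follows Kim (2014) and Polyanskiy & Wu (2021). Passing from noise sensitivity to spectral weight is standard (O'Donnell, 2014).

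## 3 Certification from Training Counts

### 3.1 Problem Setup

**The deployed rule.** Let $P$ be a distribution on $[D]\times[K]$, where $K>T$. Call a pair $i=(x,y)$ an *item*, and let $p_i$ be its mass. Let $N_i$ be its count among $n$ i.i.d. training examples. To break ties, draw independent priorities $u_i\sim\mathrm{Unif}(0,1)$ and set $S_i=N_i+u_i$.

The shortlist $\mathcal U_n(x)$ consists of the $T$ labels with the largest scores at $x$. Equivalently, $i$ is selected when $S_i>\tau_i$, where $\tau_i$ is the $T$-th largest score among the *other* items with the same input. The deployed risk is the random variable

$$R_n=1-\sum_i p_i\mathbf 1\{S_i>\tau_i\}.$$

This rule solves the exact empirical program of BCRC when the model is an unrestricted table of conditional probabilities. Indeed, that program's constraint keeps its objective at or above the smallest empirical miss rate, and the empirical frequencies attain that value.

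**Estimators.** An estimator may use the training sample, the priorities, an independent certification sample of size $m\ge0$ from $P$, and internal randomness. Probabilities are taken over all of these. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Correcting the Selection Bias

Suppose first that the sample sizes are Poisson. The training and certification counts are then independent, with $N_i\sim\mathrm{Poi}(\lambda_i)$, $N_i'\sim\mathrm{Poi}(\lambda_i m/n)$ and $\lambda_i=np_i$. Let $q_\lambda$ be the Poisson mass function. At an integer threshold $k$, the selection bias of one item is

$$\mathbb E[(N-\lambda)\mathbf 1\{S>k\}]=kq_\lambda(k).$$

We estimate it by a statistic $w_k$ of one of two kinds.

**Thinning kernel.** With $\eta=m/(n+m)$, let

$$w_k=k\,\mathbb P\{\mathrm{Bin}(N+N',1-\eta)=k\mid N,N'\}. \tag{2}$$

**Band-limited kernel.** Let $L=200\lceil1+\log\min\{DT,n\}\rceil$ and $w_k=N\kappa_k(N-k)$. Here $\kappa_k(z)=\mathbf 1\{z=0\}$ for $k\le L$, and for $k\ge L$,

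$$\kappa_k(z)=\frac{\sin(\Omega_kz)}{\pi z}\,e^{-6z^2/k}\,\mathbf 1\{|z|\le k/4\},\qquad \Omega_k=\pi\sqrt{L/k}. \tag{3}$$

The first factor equals $\Omega_k/\pi$ at $z=0$. The two definitions agree on the integers when $k=L$.

For either kernel, define $w_t$ at real $t\ge0$ by linear interpolation.

**Algorithm 1: Risk estimation for the deployed shortlist**

1. If $m>n$, return the miss rate on the certification sample.
2. Draw $n'\sim\mathrm{Poi}(n)$ and $m'\sim\mathrm{Poi}(m)$, conditioned on $n'\le n$ and $m'\le m$.
3. Compute $N_i,S_i,\tau_i$ from the first $n'$ training examples, and $N_i'$ from the first $m'$ certification examples.
4. Use the band-limited kernel if $\log\min\{DT,n\}<\min\{n/T,n/m\}$, and the thinning kernel otherwise.
5. Return $\widehat R=1-\frac1n\sum_i\bigl(N_i\mathbf 1\{S_i>\tau_i\}-w_{\tau_i}(N_i,N_i')\bigr)$.

The subsampling affects only the estimate. The deployed rule uses all $n$ training examples.

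### 3.3 Estimation Guarantee

**Theorem 3.1 (Upper bound).** *For all integers $n,D,T\ge1$, $m\ge0$, $K>T$, and every distribution $P$ on $[D]\times[K]$, Algorithm 1 satisfies*

$$\mathbb E|\widehat R-R_n|\le C\varepsilon^\star.$$

The proof is in Appendix B.

## 4 Limits of Post-Hoc Certification

**Theorem 4.1 (Lower bound).** *For all integers $n,D,T\ge1$ and $m\ge0$ there is a finite $K>T$ with the following property. For every estimator $\widehat R$, some $P$ on $[D]\times[K]$ satisfies*

$$\mathbb P\{|\widehat R-R_n|\ge c\,\varepsilon^\star\}\ge\tfrac14.$$

*When $\Lambda$ exceeds an absolute constant, one can take $K=2T$.*

The proof is in Appendix C. Together, the two theorems also determine the best certificate.

**Corollary 4.2 (Optimal certificates).** *Fix $\delta\in(0,1/8]$. Call a statistic $\overline R$ valid if $\mathbb P\{R_n\le\overline R\}\ge1-\delta$ for every $P$. For every $K>T$, there is a valid statistic with $\mathbb E|\overline R-R_n|\le C\varepsilon^\star/\delta$. For $K$ as in Theorem 4.1, every valid statistic satisfies $\mathbb P\{\overline R\ge R_n+c\varepsilon^\star\}\ge1/8$ for some $P$.*

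*Proof.* Add $C\varepsilon^\star/\delta$ to the output of Algorithm 1 and use Markov's inequality. For the converse, apply Theorem 4.1 to $\overline R$ and remove the event $\overline R<R_n$. □

**Remark 4.3 (Two hard cases).** Let $m=0$. A single input with $T=\lceil\sqrt n\rceil$ already forces error of order $(\log n)^{1/4}n^{-1/2}$. So does the binary histogram rule with $D=\lceil\sqrt n\rceil$ cells. In both cases a certification set of size $n/\log n$ leaves the order unchanged, and the rate $n^{-1/2}$ requires $m$ at least of order $n$.

## 5 Conclusion

For frequency-ranked shortlists with random tie-breaking, (1) is the minimax accuracy of certification, up to absolute constants, for all sample sizes, budgets and numbers of inputs. The training counts alone give nearly parametric accuracy. In the hardest cases, removing the remaining factor requires holding out a constant fraction of the data.

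## A Limitations

The upper bound is specific to frequency ranking with random tie-breaking. It does not cover neural rankers or continuous robust decisions, whereas the holdout certificate applies to any fixed rule. Our confidence statements include the randomness of training, whereas the holdout certificate is also valid conditionally on the training data. We have not optimized the constants or the dependence on $\delta$.

## B Proofs for the Upper Bound

### B.1 Poisson estimates

Fix $\lambda>0$. Write $q=q_\lambda$, $q(-1)=0$, and $I(a)=a\log(a/\lambda)-a+\lambda$. We use the standard facts

$$kq(k)=\lambda q(k-1),\qquad q(k)\asymp\frac{e^{-I(k)}}{\sqrt{k+1}},\qquad(\sqrt a-\sqrt\lambda)^2\le I(a)\le\frac{(a-\lambda)^2}\lambda. \tag{4}$$

With $z=|\sqrt k-\sqrt\lambda|$, we have $|k-\lambda|\le z(2\sqrt\lambda+z)$ and $\sqrt\lambda\le(1+z)\sqrt{k+1}$. Hence $|k-\lambda|^rq(k)\le C\lambda^{(r-1)/2}$ for $\lambda\ge1$ and $0\le r\le3$. For $\lambda\le1$ and $1\le r\le3$, the same quantity is at most $\mathbb E|N-\lambda|^r\le C\lambda$. Therefore

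$$q(k)\le\frac C{\sqrt{\max\{\lambda,k+1\}}},\qquad|k-\lambda|q(k)\le C,\qquad(k-\lambda)^2\bigl(|k-\lambda|+\sqrt\lambda+1\bigr)q(k)\le C\lambda. \tag{5}$$

For $j>0$ and $a\ge0$, we have $I(a)\le I(j)+(a-j)\log(j/\lambda)+(a-j)^2/j$. Apply this also at $a'=j-\gamma(a-j)$, where $\gamma>0$, and use $I(a')\ge0$ to eliminate the logarithm. This gives

$$I(a)\le(1+1/\gamma)I(j)+(1+\gamma)(a-j)^2/j\qquad\text{whenever }\gamma(a-j)\le j. \tag{6}$$

### B.2 A variance inequality for Top-$T$ thresholds

Consider one input with independent item variables $V_1,\dots,V_K$. Suppose each score $S_i=S_i(V_i)\ge0$ has a density $\rho_i$ and exponential tails.

For $i\ne j$, let $a_{ij}$ and $b_{ij}$ be the $(T-1)$-th and $T$-th largest scores outside $\{i,j\}$. Set $a_{ij}=\infty$ if $T=1$, and $b_{ij}=0$ if $K=T+1$. Then $\tau_i$ is $S_j$ clipped to $[b_{ij},a_{ij}]$. Almost surely exactly one $j$ has $S_j=\tau_i$, so

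$$\sum_{j\ne i}\mathbb E\int_{b_{ij}}^{a_{ij}}\rho_j=1\qquad\text{for each }i. \tag{7}$$

**Lemma B.1 (Variance at competing thresholds).** *Let $h_i(t)=h_i(V_i,t)$ be locally bounded and right-continuous in $t\ge0$. Suppose $s\mapsto\mathbb E[h_i(s)\mathbf 1\{S_i>t\}]$ is locally absolutely continuous, with derivative $\Gamma_i(s,t)$. Suppose that, for all $t$ and almost all $s$,*

$$\mathbb Eh_i(t)=0,\qquad\mathbb Eh_i(t)^2\le v_i,\qquad\int_0^\infty\Gamma_i(s,t)^2\,dt\le v_i\rho_i(s).$$

*Then $\mathbb E\bigl(\sum_ih_i(\tau_i)\bigr)^2\le2\sum_iv_i$.*

*Proof.* First assume that each $h_i$ is locally absolutely continuous, with $\sup_s\mathbb Eh_i'(s)^2<\infty$. Fix $i\ne j$, condition on the remaining items, and write $a=a_{ij}$, $b=b_{ij}$. Then

$$h_i(\tau_i)=h_i(b)+\int_b^ah_i'(s)\mathbf 1\{S_j>s\}\,ds,$$

and symmetrically for $j$.

Integrating over $V_j$ first gives $\mathbb E[h_i(b)h_j(\tau_j)]=0$. Integrating over $V_i$ first gives $\mathbb E[(h_i(\tau_i)-h_i(b))h_j(b)]=0$. Only the product of the two integrals remains. The exponential tails justify Fubini's theorem, so the conditional expectation of $h_i(\tau_i)h_j(\tau_j)$ equals

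$$\int_b^a\!\!\int_b^a\Gamma_i(s,t)\Gamma_j(t,s)\,ds\,dt\le\Bigl(v_i\int_b^a\rho_i\Bigr)^{1/2}\Bigl(v_j\int_b^a\rho_j\Bigr)^{1/2}\le\frac12\int_b^a(v_i\rho_j+v_j\rho_i).$$

By (7), the off-diagonal terms sum to at most $\sum_iv_i$. So do the diagonal terms, since $\tau_i$ is independent of $V_i$.

In general, apply this calculation to $h_i^\epsilon(t)=\epsilon^{-1}\int_t^{t+\epsilon}h_i$. By Jensen's inequality the hypotheses persist, with $\rho_i$ replaced by its moving average on the right side of the third one. These averages converge to $\rho_i$ in $L^1$. Right-continuity and Fatou's lemma finish the proof as $\epsilon\downarrow0$. □

### B.3 The two kernels

Work in the Poisson model and drop the item index. Define

$$\beta(t)=\mathbb E[(N-\lambda)\mathbf 1\{S>t\}-w_t],\qquad h(t)=(N-\lambda)\mathbf 1\{S>t\}-w_t-\beta(t).$$

Both vanish if $\lambda=0$, so assume $\lambda>0$. The score density is $\rho(s)=q(\lfloor s\rfloor)$, and $\beta$ is linear between integers.

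Put $\chi_j(t)=\mathbb P\{j+u>t\}-\mathbb P\{S>t\}$, and let $\|\cdot\|$ be the $L^2(dt)$ norm. Then

$$\|\chi_j\|^2\le|j-\lambda|+\sqrt\lambda,\qquad\Bigl\|\sum_jc_j(\chi_{j+1}-\chi_j)\Bigr\|^2\le\sum_jc_j^2. \tag{8}$$

The first bound follows from $|\chi_j|\le1$ and $\int|\chi_j|\le\mathbb E|N-j|$. The second follows from Cauchy–Schwarz, because the functions $\chi_{j+1}-\chi_j$ are nonnegative, have integral one, and sum to at most one.

For $s\in(k,k+1)$, differentiation gives

$$\Gamma(s,t)=-(k-\lambda)q(k)\bigl(\mathbf 1\{s>t\}-\mathbb P\{S>t\}\bigr)-G_k(t),\qquad G_k=\mathbb E[(w_{k+1}-w_k)\chi_N].$$

The first term has squared norm at most $(k-\lambda)^2q(k)^2\,\mathbb E|S-s|\le C\lambda q(k)$, by (5). Also $\mathbb E(N-\lambda)^2=\lambda$. Thus, for $V\ge1$, Lemma B.1 applies with $v=CV\lambda$ once we have

$$\mathbb Ew_k^2\le CV\lambda,\qquad\|G_k\|^2\le CV\lambda q(k). \tag{9}$$

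**Lemma B.2 (Thinning kernel).** *For (2), $\beta\equiv0$, and (9) holds at $k$ with $V=\min\{\sqrt{k+1},\eta^{-1/2}\}$.*

*Proof.* Given $(N,N')$, draw $\widetilde N\sim\mathrm{Bin}(N+N',1-\eta)$. Then $N$ and $\widetilde N$ are conditionally i.i.d. given $N+N'$. Hence $\mathbb Ew_k=kq(k)$ and $\beta\equiv0$.

Given $\widetilde N=k$, the count $N$ is a sum of independent $\mathrm{Bin}(k,1-\eta)$ and $\mathrm{Poi}(\eta\lambda)$ variables. Its largest atom is therefore at most $\vartheta=\min\{1,C(\eta\lambda)^{-1/2}\}$. By (5), both $kq(k-1)$ and $\lambda q(k)$ are at most $C\min\{\sqrt{k+1},1+\sqrt\lambda\}$. Multiplying either by $\vartheta$ gives at most $CV$. In particular,

$$\mathbb Ew_k^2=k^2\,\mathbb P\{N=\widetilde N=k\}\le\lambda\,kq(k-1)\,\vartheta\le CV\lambda.$$

Let $\bar\chi_k=\mathbb E[\chi_N\mid\widetilde N=k]$. Since $\mathbb E[w_k\chi_N]=kq(k)\bar\chi_k$,

$$G_k=q(k)\bigl[\lambda(\bar\chi_{k+1}-\bar\chi_k)+(\lambda-k)\bar\chi_k\bigr].$$

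Here $\bar\chi_{k+1}-\bar\chi_k=(1-\eta)\,\mathbb E[\chi_{N+1}-\chi_N\mid\widetilde N=k]$, which has squared norm at most $\vartheta$ by (8). Jensen's inequality and (8) give $\|\bar\chi_k\|^2\le C(|k-\lambda|+\sqrt\lambda+1)$. Now (5) gives the second bound in (9). □

**Lemma B.3 (Band-limited kernel).** *For the band-limited kernel, (9) holds for all $k$ with $V=\sqrt L$. Moreover,*

$$\beta(t)^2\le Ce^{-L/200}\lambda\,\mathbb P\{N>\lfloor t\rfloor\}.$$

*Proof.* For $k\le L$, the kernel equals (2) with $\eta=0$. Lemma B.2 therefore handles $k<L$. Fix $k\ge L\ge200$, and put

$$I=I(k),\qquad\zeta=1+I,\qquad\psi=k^{-1/2}e^{-2I/3}.$$

*Preliminary bounds.* Apply (6) with $(a,j,\gamma)=(k,k+z,2)$, and then with $j=k$, $\gamma=10$ and $k<a\le k+\sqrt k$. Together with (4), this gives

$$q(k+z)\le C\psi e^{3z^2/k}\quad(|z|\le k/3),\qquad\mathbb P\{N>k\}\ge ce^{-1.1I}. \tag{10}$$

From (4) and the definition of $I$,

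$$\lambda\le2k\zeta,\qquad k\le\lambda e^{1+I/k},\qquad|k+z-\lambda|+\sqrt\lambda\le C\zeta(\sqrt k+|z|). \tag{11}$$

By Parseval's identity, the sequence $s_z=\sin(\Omega_kz)/(\pi z)$ satisfies $\sum_zs_z^2=\sqrt{L/k}$. Cauchy–Schwarz then gives $\sum_z|s_z|e^{-z^2/k}\le CL^{1/4}$. Finally,

$$|\kappa_{k+1}(z)-\kappa_k(z)|\le Ck^{-1}e^{-4z^2/k}. \tag{12}$$

To see this, note that the sinc factors are bounded by one and differ by at most $1/k$. The Gaussian factors differ by at most $6z^2k^{-2}e^{-5z^2/k}$. Where the truncations differ, $e^{-z^2/k}\le e^{-k/16}\le C/k$.

*The bounds in (9).* By (10) and (11),

$$\mathbb Ew_k^2\le Ck^2\psi\sqrt{L/k}\le C\sqrt L\,\lambda.$$

Writing $j=k+z$ and using $(j+1)q(j+1)=\lambda q(j)$, we have

$$G_k=\sum_{|z|\le k/3}q(j)\Bigl[\lambda\kappa_{k+1}(z)(\chi_{j+1}-\chi_j)+\lambda\bigl(\kappa_{k+1}(z)-\kappa_k(z)\bigr)\chi_j+(\lambda-j)\kappa_k(z)\chi_j\Bigr].$$

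Use the second part of (8) on the first sum, and the triangle inequality on the other two. By (10)–(12), the three norms are at most

$$C\psi k^{3/4}\zeta L^{1/4},\qquad C\psi k^{3/4}\zeta^{3/2},\qquad C\psi k^{3/4}\zeta^{3/2}L^{1/4}.$$

Thus $\|G_k\|^2\le C\sqrt{Lk}\,\zeta^3e^{-4I/3}$. Since $\lambda q(k)\ge c\sqrt k\,e^{-I-I/k}$, this proves (9).

*Bias.* We claim that

$$|\beta(k)|\le C\sqrt k\,e^{-0.6I}e^{-L/400}. \tag{13}$$

If $I\ge L/20$, this follows from $|\beta(k)|\le kq(k)+\mathbb E|w_k|\le CL^{1/4}\sqrt k\,e^{-2I/3}$.

If $I<L/20$, then $k/2\le\lambda\le2k$ by (4). We have

$$\beta(k)=\lambda\Bigl[q(k-1)-\sum_z\kappa_k(z)q(k-1+z)\Bigr].$$

Removing the truncation in (3) changes the bracket by at most $e^{-3k/8}$. The untruncated kernel has Fourier transform

$$\widehat\kappa(\omega)=\mathbb P\{\omega+\xi\in[-\Omega_k,\Omega_k]+2\pi\mathbb Z\},\qquad\xi\sim\mathcal N(0,12/k).$$

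It lies in $[0,1]$, and $1-\widehat\kappa(\omega)\le2e^{-\pi^2L/96}$ for $|\omega|\le\Omega_k/2$. On $[-\pi,\pi]$, the Fourier transform of $q$ has modulus $e^{-\lambda(1-\cos\omega)}\le e^{-k\omega^2/\pi^2}$. For $|\omega|>\Omega_k/2$, this is at most $e^{-L/8}e^{-k\omega^2/(2\pi^2)}$. Parseval's identity now gives $|\beta(k)|\le C\sqrt k\,e^{-L/10}$, which implies (13).

Squaring (13) and using (10)–(11) gives $\beta(k)^2\le Ce^{-L/200}\lambda\,\mathbb P\{N>k\}$. Linear interpolation completes the proof. □

### B.4 Stability under one more example

Define $R_r$ from the first $r$ examples of an infinite i.i.d. sequence, with the same priorities for all $r$.

**Lemma B.4.** *If $n'\sim\mathrm{Poi}(n)$ is independent of the examples and priorities, then $\mathbb E|R_{n'+1}-R_{n'}|\le C/n$.*

*Proof.* A new example at item $i$ changes the shortlist only if $\tau_i-1<S_i<\tau_i$. In that case $i$ replaces the item $j$ with $S_j=\tau_i$. Summing over ordered pairs with the same input,

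$$n^2\,\mathbb E|R_{n'+1}-R_{n'}|=\sum_{i\ne j}\mathbb E\int_{b_{ij}}^{a_{ij}}\lambda_i|\lambda_i-\lambda_j|\,\mathbb P\{t-1<S_i<t\}\,\rho_j(t)\,dt.$$

Let $k=\lfloor t\rfloor$ and $q_i=q_{\lambda_i}$. The probability in the integrand is at most $\max\{q_i(k-1),q_i(k)\}$.

If $|\lambda_j-k|\le|\lambda_i-k|$, then $|\lambda_i-\lambda_j|\le2|\lambda_i-k|$. By (5), the integrand is at most $C\lambda_i\rho_j(t)$.

Otherwise $|\lambda_i-\lambda_j|\le2|\lambda_j-k|$, and

$$\lambda_i\max\{q_i(k-1),q_i(k)\}=\max\{k,\lambda_i\}\,\rho_i(t)\le(2k+\lambda_j)\rho_i(t).$$

The integrand is then at most $2\lambda_j\rho_i(t)\,|\lambda_j-k|\,(2q_j(k-1)+q_j(k))\le C\lambda_j\rho_i(t)$.

By (7), the whole sum is at most $C\sum_i\lambda_i=Cn$. □

### B.5 Proof of Theorem 3.1

If $m>n$, then $\Lambda=1$ and the holdout error is at most $1/(2\sqrt m)$. Assume $m\le n$.

Let $n',m'$ be unconditioned Poisson variables, and extend both samples to infinite sequences. The event $\mathcal A=\{n'\le n,\ m'\le m\}$ has probability at least $1/4$, since an integer Poisson mean is a median. The error of Algorithm 1 is therefore at most

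$$4\,\mathbb E[|\widehat R-R_{n'}|\mathbf 1_{\mathcal A}]+4\,\mathbb E[|R_{n'}-R_n|\mathbf 1_{\mathcal A}]. \tag{14}$$

For the first term, write

$$n(R_{n'}-\widehat R)=\sum_ih_i(\tau_i)+\sum_i\beta_i(\tau_i).$$

Different inputs make independent, centered contributions to the first sum.

For the thinning kernel, the second sum vanishes. On $\mathcal A$, every $\tau_i$ is below $t_0=n/T+1$. Apply Lemmas B.1 and B.2 to $h_i(\min\{t,t_0\})$. The resulting sum has second moment at most $Cn\min\{\sqrt{t_0+2},\eta^{-1/2}\}\le Cn\sqrt\Lambda$.

For the band-limited kernel, Lemmas B.1 and B.3 bound the second moment of the first sum by $Cn\sqrt L\le Cn\sqrt\Lambda$. Cauchy–Schwarz gives

$$\mathbb E\Bigl(\sum_i\beta_i(\tau_i)\Bigr)^2\le Cne^{-L/200}\sum_i\mathbb P\{N_i>\lfloor\tau_i\rfloor\}\le Cn.$$

The last step holds because the items counted are both selected and observed, so their expected number is at most $\min\{DT,n\}$. For either kernel, the first term of (14) is at most $C\Lambda^{1/4}/\sqrt n$.

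For the second term, the ratio $\mathbb P\{n'\le r\}/\mathbb P\{n'=r\}$ increases with $r$. It is therefore at most $1/q_n(n)\le C\sqrt n$ for $r\le n$. By Lemma B.4,

$$\mathbb E[|R_{n'}-R_n|\mathbf 1_{\mathcal A}]\le\sum_{r<n}\mathbb P\{n'\le r\}\,\mathbb E|R_{r+1}-R_r|\le C\sqrt n\;\mathbb E|R_{n'+1}-R_{n'}|\le\frac C{\sqrt n}.$$

Since $m\le n$, this proves the theorem. □

## C Proofs for the Lower Bound

### C.1 The Gamma–Poisson model

Let $\lambda\sim\mathrm{Gamma}(\mu,1)$ and $N^\theta\mid\lambda\sim\mathrm{Poi}(\theta\lambda)$. Let $\mathsf L_r$ and $\mathsf M_r^\theta$ be the orthonormal polynomials for the laws of $\lambda$ and $N^\theta$, with positive leading coefficients. These are the Laguerre and Meixner bases. We omit $\theta$ when it equals one. We use three known facts.

**(F1)** With $\sigma^2=\theta/(1+\theta)$, we have $\mathbb E[\mathsf L_r(\lambda)\mid N^\theta]=\sigma^r\mathsf M_r^\theta(N^\theta)$ and $\mathbb E[\mathsf M_r^\theta(N^\theta)\mid\lambda]=\sigma^r\mathsf L_r(\lambda)$ (Diaconis et al., 2008).

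**(F2)** We have $\mathsf M_r(j+1)-\mathsf M_r(j)=\sqrt{r/(2\mu)}\;\mathsf M^+_{r-1}(j)$, where $\mathsf M^+$ is the basis for shape $\mu+1$ (Koekoek et al., 2010, Section 9.10).

**(F3)** Under any log-concave probability measure on $\mathbb R^d$, a polynomial $Q$ of degree at most $\ell$ satisfies $\|Q\|_4\le C^\ell\|Q\|_2$ (Carbery & Wright, 2001).

The count $N$ has mean $\mu$ and variance $2\mu$. Given $N$, the law of $\lambda$ is Gamma with shape $\mu+N$ and rate $2$. Reweighting the law of $N$ by $(\mu+N)/(2\mu)$ gives the law for shape $\mu+1$. For $\mu\ge2$, (5) shows that every atom of $N$ is at most $C/\sqrt\mu$.

For $0<\eta\le1/2$, define an *$\eta$-noisy pair* by $N=A+W$ and $\widetilde N=A+\widetilde W$. Given $\lambda$, the three summands are independent Poisson variables with means $(1-\eta)\lambda$, $\eta\lambda$ and $\eta\lambda$. This pair has the law of two independent thinnings of $N^\theta$, where $\theta=1/(1-\eta)$. By (F1) and completeness of the Poisson family, $\mathbb E[\mathsf M_r(N)\mid N^\theta]=(2\sigma^2)^{-r/2}\mathsf M_r^\theta(N^\theta)$. Hence, for every shape,

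$$\mathbb E[\mathsf M_r(N)\mathsf M_s(\widetilde N)]=(1-\eta/2)^r\mathbf 1\{r=s\}. \tag{15}$$

### C.2 One block

A *block* has $d$ independent Gamma–Poisson coordinates, with scores $S_i=N_i+u_i$. We use two types.

- **Type I:** $d=1$, the threshold $\tau_1$ is the median of the law of $S_1$, and $F(N)=(N_1-\lfloor\tau_1\rfloor)_+$.
- **Type II:** $d=2T$, the threshold $\tau_i$ is the $T$-th largest of the other scores, and $F(N)$ is the sum of the $T$ largest counts.

In both cases set

$$f_i=\mathbf 1\{S_i>\tau_i\},\qquad g=\sum_i(\lambda_i-\mu)f_i,\qquad J=\sum_i(N_i-\mu)f_i.$$

The forward difference $\nabla_iF=F(N+e_i)-F(N)$ equals $\mathbf 1\{N_i\ge\lfloor\tau_i\rfloor\}$. It agrees with $f_i$ unless $N_i=\lfloor\tau_i\rfloor$.

We have $\mathrm{Var}\,J\le2d\mu$. For Type I this is a second-moment bound. For Type II it is the Efron–Stein inequality applied to $J=F-T\mu$. Since $\mathbb E[g\mid N,u]=J/2$ and $\mathbb E\,\mathrm{Var}(g\mid N,u)\le d\mu/2$, it follows that

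$$\mathrm{Var}\,g\le d\mu. \tag{16}$$

Let $\nu_1$ be the law of the counts when coordinate 1 has shape $\mu+1$. Let $a_r$ be the squared $L^2(\nu_1)$ norm of the total-degree-$r$ part of $\varphi=\nabla_1F$.

**Lemma C.1 (Spectral weight of selection).** *There is an absolute constant $C_0$ such that, for either type, if $\ell\ge C_0$ is an integer and $\mu\ge C_0\ell$, then $\sum_{r<\ell}ra_r\ge c\sqrt\ell$.*

*Proof.* Apply independent $\eta$-noise to all coordinates under $\nu_1$. By (15),

$$\mathrm{NS}(\eta):=\mathbb P\{\varphi(N)\ne\varphi(\widetilde N)\}=2\sum_r\bigl(1-(1-\eta/2)^r\bigr)a_r.$$

We first show that $\mathrm{NS}(\eta)\asymp\sqrt\eta$ for $C/\mu\le\eta\le1/2$.

*Upper bound.* Start with all shapes equal to $\mu$. Use the same priorities in both copies, and set $\Delta_i=|N_i-\widetilde N_i|$.

For Type II, pair each item $i$ that leaves the list with an item $j$ that enters. Then $0<S_i-S_j\le\Delta_i+\Delta_j$, and both $\tau_i$ and $\tau_j$ lie in $[S_j,S_i]$. So the member with the larger $\Delta$ lies within $2\Delta$ of its own threshold. Exchangeability gives

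$$\mathbb P\{f_1\ne\widetilde f_1\}\le2\,\mathbb P\{|S_1-\tau_1|\le2\Delta_1\}.$$

For Type I this inequality is immediate.

Condition on $\lambda_1,W_1,\widetilde W_1,u_1$ and $\tau_1$. The last event confines $A_1$ to at most $4\Delta_1+1$ integers, each of probability at most $C/\sqrt{\lambda_1}$. Since $\mathbb E[\Delta_1\mid\lambda_1]\le\sqrt{2\eta\lambda_1}$, its probability is at most $C(\sqrt\eta+\mu^{-1/2})$.

Replacing $f_1$ by $\varphi$ adds at most $C/\sqrt\mu$. Changing the first shape to $\mu+1$ reweights the joint law by $\lambda_1/\mu$. This turns a probability $p$ into at most $p+\mathbb E|\lambda_1/\mu-1|\le p+\mu^{-1/2}$. Thus $\mathrm{NS}(\eta)\le C\sqrt\eta$.

*Lower bound.* By (15), applying noise to coordinate 1 alone can only decrease the probability that $\varphi$ flips. Put $j_0=\lfloor\tau_1\rfloor$. We have $\mathbb E|j_0-\mu|\le C\sqrt\mu$. For Type I this is Markov's inequality for the median. For Type II it follows from $|j_0-\mu|\le T^{-1}\sum_{i>1}|N_i-\mu|$.

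With probability at least $1/4$, both $j_0$ and $\lambda_1$ are therefore within $C\sqrt\mu$ of $\mu$. Condition on such values. The function

$$\Phi(j)=\mathbb P\{\widetilde N_1\ge j_0\mid N_1=j\}=\mathbb P\{\mathrm{Bin}(j,1-\eta)+\mathrm{Poi}(\eta\lambda_1)\ge j_0\}$$

has increments at most $C/\sqrt{\eta\mu}$. For integers $0\le z\le c\sqrt{\eta\mu}$, the flip probabilities at $N_1=j_0-1-z$ and $N_1=j_0+z$ thus sum to

$$\Phi(j_0-1-z)+1-\Phi(j_0+z)\ge\tfrac12.$$

Each of these values of $N_1$ has conditional probability at least $c/\sqrt\mu$, by (4). Summing over $z$ gives $\mathrm{NS}(\eta)\ge c\sqrt\eta$.

*Conclusion.* The upper bound at $\eta=1/\ell$ gives $\sum_{r\ge\ell}a_r\le C/\sqrt\ell$. The lower bound at $\eta=\gamma/\ell$ then gives

$$c\sqrt{\gamma/\ell}\le\frac\gamma\ell\sum_{r<\ell}ra_r+\frac C{\sqrt\ell}.$$

Choose a sufficiently large absolute constant $\gamma$, and take $C_0\ge2\gamma$. □

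**Lemma C.2 (A hard direction).** *After enlarging $C_0$, under the same conditions there is a polynomial $Q(\lambda)$ of degree at most $\ell$ such that, with $\theta=1+2/\ell$,*

$$\mathbb EQ=0,\qquad\|Q\|_2\le2^{\ell/2},\qquad\|\mathbb E[Q\mid N^\theta]\|_2\le2,\qquad\mathbb E[Qg]\ge c\sqrt{d\mu}\;\ell^{1/4}.$$

*Proof.* Expand $F=\sum_\alpha\widehat F_\alpha\mathsf M_\alpha$ in the product basis. For functions of polynomial growth, (F2) and summation by parts give

$$\mathcal E(F,H):=\sum_i\mathbb E[(\mu+N_i)\nabla_iF\,\nabla_iH]=\sum_\alpha|\alpha|\widehat F_\alpha\widehat H_\alpha.$$

By the symmetry of $F$, they also give $r\sum_{|\alpha|=r}\widehat F_\alpha^2=2d\mu\,a_{r-1}$.

Let $H$ be $\sum_{|\alpha|\le\ell}|\alpha|\widehat F_\alpha\mathsf M_\alpha$, scaled to unit norm. Then $\mathbb EH=0$ and $\mathcal E(H,H)\le\ell$. By Lemma C.1,

$$\mathcal E(F,H)=\Bigl(2d\mu\sum_{r=1}^\ell ra_{r-1}\Bigr)^{1/2}\ge c\sqrt{d\mu}\;\ell^{1/4}.$$

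Set $Q=\sum_\alpha2^{|\alpha|/2}\widehat H_\alpha\mathsf L_\alpha$. The first two claims are immediate. By (F1), $\mathbb E[Q\mid N]=H$ and

$$\|\mathbb E[Q\mid N^\theta]\|_2^2\le\Bigl(\frac{2\theta}{1+\theta}\Bigr)^\ell\le e.$$

Size-biasing the Gamma posterior gives $\mathbb E[\lambda_iQ\mid N]=\frac12(\mu+N_i)H(N+e_i)$, a form of the identity of Robbins (1956). Therefore

$$2\,\mathbb E[Qg]=\mathbb E[HJ]+\sum_i\mathbb E[(\mu+N_i)f_i\nabla_iH].$$

The first term is at least $-\sqrt{2d\mu}$. By Cauchy–Schwarz, the second differs from $\mathcal E(F,H)$ by at most

$$\Bigl(\ell\sum_i\mathbb E\bigl[(\mu+N_i)\mathbf 1\{N_i=\lfloor\tau_i\rfloor\}\bigr]\Bigr)^{1/2}\le C\sqrt{d\mu}\;\ell^{1/4}(\ell/\mu)^{1/4}.$$

For large $C_0$, these two errors total at most half of $\mathcal E(F,H)$. □

### C.3 Proof of Theorem 4.1

**Bounded $\Lambda$.** It suffices to prove a bound of order $(n+m)^{-1/2}$. Use one input, and give label 1 mass $0.9\pm\epsilon$, where $\epsilon=c/\sqrt{n+m}\le0.01$. Spread the remaining mass over so many labels that any $T$ of them weigh less than $\epsilon/2$. For small $c$, the two data laws are within $0.05$ in total variation.

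By Markov's inequality, label 1 has a strict majority of the training sample with probability at least $0.78$. In that event, $R_n$ is within $\epsilon/2$ of $0.1\mp\epsilon$. Suppose $\mathbb P\{|\widehat R-R_n|\ge\epsilon/2\}<1/4$ under both laws. Comparing $\widehat R$ with $0.1$ then gives a test whose two error probabilities sum to less than $0.94$. This contradicts the total variation bound.

**Parameters for large $\Lambda$.** Let $K=2T$ and $\ell=\lfloor c_0\Lambda\rfloor$, where $c_0\le1$ is a small absolute constant. We use $B$ independent blocks, with $\mu=n/(Bd)$.

- If $T\ge e^{\Lambda/4}$, use one input. Each of its $B=2T$ labels is a Type I block.
- Otherwise use $B=\lceil e^{\Lambda/4}\rceil$ inputs, each a Type II block. This is possible because $D\ge e^{3\Lambda/4}$.

In the first case $\mu\ge\Lambda/2$, because $n/T\ge\Lambda$. In the second case $\mu\ge e^{\Lambda/2}/4\ge\Lambda/2$, because $n\ge e^\Lambda$. Thus Lemma C.2 applies when $c_0$ is small and $\Lambda$ is large. In both cases $B\ge e^{\Lambda/4}$, $m\le n/\ell$ and $\ell\le\log n$.

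**Two priors.** Put $\epsilon=1/(100\sqrt B)$. Obtain $Q'$ by clipping $Q$ to $[-1/(4\epsilon),1/(4\epsilon)]$ and subtracting the mean. Then $|\epsilon Q'|\le1/2$. The product Gamma law is log-concave, so (F3) gives

$$\|Q-Q'\|_2\le4\epsilon\|Q\|_4^2\le4\epsilon C^\ell\le1,$$

provided $c_0$ is small enough.

Under $\Pi_0$, all intensities are independent $\mathrm{Gamma}(\mu,1)$ variables. Under $\Pi_1$, the blocks remain independent, and each has density $1+\epsilon Q'$ relative to its law under $\Pi_0$.

Given the intensities, let $|\lambda|=\sum_i\lambda_i$ and $p_i=\lambda_i/|\lambda|$. Let i.i.d. examples from this distribution arrive as a Poisson process of rate $|\lambda|$. The counts at time one are the $N_i$, and we write $n'=\sum_iN_i$. Call the process up to time $\theta=1+2/\ell$, together with the priorities, the *observation*.

**The observations are close.** The counts at time $\theta$ are sufficient. One block therefore contributes a $\chi^2$-divergence of

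$$\epsilon^2\,\|\mathbb E[Q'\mid N^\theta]\|_2^2\le9\epsilon^2.$$

For the whole observation, $\chi^2\le e^{9B\epsilon^2}-1<0.001$, and the total variation distance is below $0.02$.

Below, $O_{\mathbb P}$ denotes tightness uniformly in all parameters. Events determined by the observation satisfy $\mathbb P_1\le\sqrt{2\mathbb P_0}$, by Cauchy–Schwarz. So $O_{\mathbb P}$ bounds on observed quantities transfer from $\Pi_0$ to $\Pi_1$.

**The risks are separated.** Let $G$ be the sum of $g$ over the blocks. By (16) and Lemma C.2, for large $\ell$,

$$\mathbb E_1G-\mathbb E_0G=B\epsilon\,\mathbb E_0[Q'g]\ge B\epsilon\sqrt{d\mu}\,(c\ell^{1/4}-1)\ge c\sqrt n\,\ell^{1/4}. \tag{17}$$

Each block's density ratio is at most $3/2$, so $\mathrm{Var}\,G\le3n/2$ under either prior. We claim that, under either prior,

$$n(1-R_n)=n/2+G+O_{\mathbb P}(\sqrt n). \tag{18}$$

There are three steps.

*Selected intensity.* Let $M$ be the total intensity of the items in the Top-$T$ lists at time one. For Type II blocks, $M=n/2+G$ exactly.

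For Type I blocks, let $Z$ be the set of labels on which Top-$T$ membership differs from $\mathbf 1\{S_i>\tau_1\}$. Then

$$|M-n/2-G|\le\sum_{i\in Z}|\lambda_i-\mu|.$$

Under $\Pi_0$, the size $|Z|$ has the law of $|\mathrm{Bin}(2T,1/2)-T|$, so it is $O_{\mathbb P}(\sqrt T)$. Scores in $Z$ lie between $\tau_1$ and one of the two middle order statistics. Those order statistics are within $T^{-1}\sum_i|S_i-\mu|$ of $\mu$. Hence $\max_{i\in Z}|N_i-\mu|=O_{\mathbb P}(\sqrt\mu)$. Both bounds transfer to $\Pi_1$.

For each Type I block, the posterior density under $\Pi_1$ is at most three times that under $\Pi_0$. So, under either prior,

$$\mathbb E\bigl[|\lambda_i-\mu|\bigm|N,u\bigr]\le C(|N_i-\mu|+\sqrt\mu).$$

Markov's inequality gives $M=n/2+G+O_{\mathbb P}(\sqrt{T\mu})$, and $T\mu=n/2$.

*Normalization.* We have $n'=n+O_{\mathbb P}(\sqrt n)$ under $\Pi_0$, and hence under $\Pi_1$. Also $\mathbb E(n'-|\lambda|)^2=\mathbb E|\lambda|\le3n/2$. Thus $|\lambda|=n+O_{\mathbb P}(\sqrt n)$. Since $1-R_{n'}=M/|\lambda|\in[0,1]$, it follows that $n(1-R_{n'})=M+O_{\mathbb P}(\sqrt n)$.

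*Sample size.* For fixed $a$, (4) gives $q_n(r)\ge c_a/\sqrt n$ whenever $r\ge0$ and $|r-n|\le a\sqrt n$. By Lemma B.4, for every distribution,

$$\mathbb E\sum_{|r-n|\le a\sqrt n}|R_{r+1}-R_r|\le C_a/\sqrt n.$$

Hence $R_n-R_{n'}=O_{\mathbb P}(n^{-1/2})$, which proves (18).

**Conclusion.** By (17) and (18), under the two priors $R_n$ lies within $O_{\mathbb P}(n^{-1/2})$ of two deterministic centers. Their distance is $\Delta\ge c\,\ell^{1/4}/\sqrt n$. For large $\Lambda$, the risk is within $\Delta/4$ of its center with probability at least $0.95$.

The observation contains $n+2n/\ell+O_{\mathbb P}(\sqrt n)$ examples. Since $m\le n/\ell$ and $\ell\le\log n$, it contains at least $n+m$ examples with probability at least $0.95$. In that event, run $\widehat R$ with the first $n$ as training data and the next $m$ as certification data. Choose the prior whose center is nearer to the result. Otherwise choose arbitrarily.

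If $\mathbb P\{|\widehat R-R_n|\ge\Delta/4\}<1/4$ held for every distribution, the two error probabilities of this test would sum to at most $0.7$. The total variation bound forces their sum to be at least $0.98$. Since $\Delta\ge c\,\varepsilon^\star$, this contradiction proves the theorem. □
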